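\documentclass[reqno]{amsart}
\usepackage{amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{example}[proposition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\rge}{\mathrm{rge}\,}
\newcommand{\ip}[2]{\left\langle #1,\, #2\right\rangle}
\newcommand{\set}[2]{\left\{#1\,\left\vert\; #2\right.\right\}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
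\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fp}{\mathsf{p}}
\newcommand{\fe}{\mathsf{e}}
\newcommand{\ft}{\mathsf{t}}
\newcommand{\AND}{\quad\mbox{and}\quad}

\begin{document}

\title[Uniqueness and stability in matrix completion]{Random sampling, flats of the nuclear norm sphere, and uniqueness and dimension-free stability in matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that nuclear norm-regularized completion of a noisy random matrix is well posed at every fixed level of regularization, however small. The data are a rotation invariant signal of bounded operator norm and arbitrary rank, plus Gaussian noise. A fixed fraction of the entries is observed, at most one half in the square case. With exponentially high probability, the solution is unique and is a Lipschitz function of the data, with a constant that does not depend on the dimension. This includes the regime in which the rank of the solution is proportional to the dimension. The proof linearizes simultaneous polarization, uses asymptotic freeness to show that few directions are nearly flat, and removes these by a switching argument. As a consequence, the Soft-Impute algorithm reaches accuracy $\varepsilon$ in $O(\log^2n+\log(1/\varepsilon))$ iterations.
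\end{abstract}

\maketitle

\section{Introduction}

\noindent
The standard convex method for filling in a partially observed matrix $Y\in\R^{n\times p}$ is to solve
\begin{equation}\label{eq:MC}
\min_{X\in\R^{n\times p}}\; F(X):=\tfrac12\|P_\Omega(X-Y)\|^2+\lambda\|X\|_*.
\end{equation}
Here $P_\Omega$ keeps the entries in the observed set $\Omega$ and sets the others to zero, $\|\cdot\|_*$ is the nuclear norm, and $\lambda>0$. For background see Cand\`es and Recht \cite{CaR09}, Cand\`es and Plan \cite{CaP10}, and Mazumder et al.\ \cite{MHT10}. The objective is not strictly convex. When there are several solutions, they agree on $\Omega$ and differ only on the entries one wants to predict.

Hoheisel and Paquette \cite{HoP22} characterized the line segments ({\em flats}) in the nuclear norm sphere by {\em simultaneous polarizability}, and deduced a criterion for uniqueness. They closed by proposing to study the Lipschitz dependence of the solution on the data and on $\lambda$. Further criteria for uniqueness and quadratic growth are due to Fadili et al.\ \cite{FNP23,FNP24}, and local Lipschitz stability was characterized by Nghia \cite{Ngh25} and by Cui et al.\ \cite{CHNS24}. Each criterion requires the kernel of the linear operator to miss a set of flat directions {\em which depends on the solution}. They do not tell us whether this happens in matrix completion, nor how the Lipschitz constant grows with the dimension.

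There are two familiar ways of verifying such a criterion. One is genericity, which settles uniqueness for the Lasso with a continuously distributed design \cite{Tib13} and for generic semidefinite programs \cite{AHO97}.\footnote{For rank and stability of other random semidefinite programs, see the recent preprint \cite{SDP27}.} But $P_\Omega$ ranges over a finite set, and genericity of $Y$ is no substitute (Example \ref{ex:Two}). The other is to show that the solution is close to a low rank ground truth. This underlies exact recovery, for which the optimal sample size is now known \cite{Har26,YCT26}, and the analysis of \eqref{eq:MC} by Chen et al.\ \cite{CCF20}. It also underlies McRae's uniqueness theorem \cite{McR24}, which assumes a restricted isometry property that $P_\Omega$ lacks. In these results on noisy data, $\lambda$ must dominate the operator norm of the observed noise. For small $\lambda$ the solution fits the noise, its rank is proportional to $n$, and its flat directions form a space of dimension of order $n^2$ that depends on $\Omega$. To our knowledge, even uniqueness has not been established there.

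\subsection*{Contributions}
Let $Y=M+G$, where $G$ has independent $N(0,1/n)$ entries and $M$ is a rotation invariant signal of bounded operator norm, possibly zero. Each entry is observed with a fixed probability $q\le p/(2n)$. In these units the observed noise has operator norm of order one. Fix {\em any} $\lambda_0>0$. Our main result, Theorem \ref{th:Main}, shows that with probability $1-Ce^{-cn}$ the solution of \eqref{eq:MC} is unique and
\[
\|X(Y',\lambda')-X(Y'',\lambda'')\|\le C\left(\|P_\Omega(Y'-Y'')\|+\sqrt p\,|\lambda'-\lambda''|\right)
\]
for all $\lambda',\lambda''\ge\lambda_0$ and all $Y',Y''$ within distance $c$ of $Y$. The constants do not depend on the dimension. The theorem also gives dimension-free quadratic growth, and hence an iteration bound for Soft-Impute (Corollary \ref{cor:SI}). By comparison, the linear rates in \cite{ANW12} hold up to the statistical error, and those in \cite{ZhS17} have instance-dependent constants.

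We reduce everything to a lower bound for one positive semidefinite operator $\cL$, built from a linearization of simultaneous polarizability (Proposition \ref{prop:Det}). Asymptotic freeness and a strict form of Pataki's rank bound \cite{Pat98} show that $\cL$ has only $o(n^2)$ small eigenvalues (Proposition \ref{prop:Few}). A single zero eigenvalue could still destroy uniqueness, and the main task is to pass from $o(n^2)$ to none.

As in the work of Rudelson and Vershynin \cite{RuV08} on smallest singular values, we treat spread and sparse directions separately. Suppose a spread direction is nearly flat. On its support, we add to $\Omega$ some entries whose hidden values happen to be predicted almost exactly. This barely moves the dual solution, yet the added entries can almost be identified from the enlarged instance. Double counting, in the manner of the switching method \cite{McK81}, then shows that the original instance was very unlikely (Proposition \ref{prop:Switch}). Sparse directions are excluded by concentration and a continuity argument in $\lambda$.

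\subsection*{Roadmap}
Section \ref{sec:Prelim} contains the deterministic reduction and the random model. Section \ref{sec:Few} counts the small eigenvalues of $\cL$, and Section \ref{sec:Switch} gives the switching argument. The main theorem and its consequences are proved in Section \ref{sec:Main}. Section \ref{sec:Final} lists what remains open.

\subsection*{Notation}
Throughout, $n\ge p$ and $N:=np$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{op}$ for the operator norm and $\bB_{op}$ for its unit ball. Positions in a matrix are denoted by $e,f,g$, and $E_e$ is the matrix unit at $e$. Operators on $\R^{n\times p}$ are regarded as $N\times N$ matrices in this basis. We abbreviate $P:=P_\Omega$ and $P^\perp:=I-P$. The entrywise product is denoted by $\circ$.

\section{Preliminaries}\label{sec:Prelim}

\subsection*{Tools from convex analysis}
A matrix $X$ solves \eqref{eq:MC} if and only if there is $Z$ with
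\begin{equation}\label{eq:KKT}
P(Y-X)=\lambda Z,\qquad Z\in\bB_{op},\qquad \ip ZX=\|X\|_*.
\end{equation}
These conditions give $\|PX\|\le\|PY\|$. They also give $\ip{Y/\lambda-Z}{W-Z}\le0$ for all $W\in\cK:=\bB_{op}\cap\rge P$. Thus the {\em dual solution} $Z=Z(\Omega,Y,\lambda)$ is the projection of $Y/\lambda$ onto $\cK$. If $(X',Z')$ satisfies \eqref{eq:KKT} for the data $(Y',\lambda')$, then it also does so for $(Y'+(\lambda-\lambda')Z',\lambda)$. Hence
\begin{equation}\label{eq:ZLip}
\|Z-Z'\|\le d/\lambda,\quad\text{where}\quad d:=\|P(Y-Y')\|+\sqrt p\,|\lambda-\lambda'|.
\end{equation}

In the terminology of \cite{HoP22}, a matrix $U$ with orthonormal columns polarizes $X$ if $XU^T$ is symmetric positive semidefinite. This implies the linear relation $UX^TU=X$, which motivates our central definition.

\begin{definition}[Polarization operator]
For $Z\in\R^{n\times p}$ let $\cT_ZD:=ZD^TZ$. When $Z$ is the dual solution, we set
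\[
\cL:=P+I-\cT_Z.
\]
\end{definition}

\noindent
The operator $\cT_Z$ is self-adjoint. If $Z=\sum_{a\le p}s_au_av_a^T$ is a singular value decomposition, then $\cT_Z$ has the eigenvalue $\pm s_as_b$ on $u_av_b^T\pm u_bv_a^T$ and vanishes on the orthogonal complement of these matrices. In particular, $\cL\succeq P$. For $Z,Z'\in\bB_{op}$ we have
\begin{equation}\label{eq:TLip}
\|\cT_Z-\cT_{Z'}\|_{op}\le2\|Z-Z'\|_{op}\AND\|\cT_Z-\cT_{Z'}\|\le2\sqrt p\,\|Z-Z'\|.
\end{equation}

\begin{lemma}\label{lem:Curv}
For $Z\in\bB_{op}$ and $X\in\R^{n\times p}$,
\[
\ip{X}{(I-\cT_Z)X}\le4\|X\|_{op}\left(\|X\|_*-\ip ZX\right).
\]
\end{lemma}
\begin{proof}
Let $X=U\Sigma V^T$ be a compact singular value decomposition and set $B:=I-U^TZV$. The left-hand side equals $2\tr(\Sigma^2B)-\tr(\Sigma B\Sigma B)$, and $\|X\|_*-\ip ZX=\tr(\Sigma B)$. Since $I-B$ is a contraction, $BB^T\preceq B+B^T$. Therefore $\tr(\Sigma^2B)\le\|X\|_{op}\tr(\Sigma B)$ and
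\[
|\tr(\Sigma B\Sigma B)|\le\|\Sigma^{1/2}B\Sigma^{1/2}\|^2\le\|X\|_{op}\tr(\Sigma BB^T)\le2\|X\|_{op}\tr(\Sigma B).\qedhere
\]
\end{proof}

\noindent
Invertibility of $\cL$ is the nondegeneracy condition of \cite{CHNS24,Ngh25}. We need a quantitative version of its consequences.

\begin{proposition}[Deterministic stability]\label{prop:Det}
Let $X$ solve \eqref{eq:MC} and suppose that $\cL\succeq\gamma I$ with $\gamma>0$. Then $X$ is the only solution, $\|X\|\le\gamma^{-1/2}\|PY\|$, and the following hold:
\begin{itemize}
\item[(a)] $\gamma\|X'-X\|^2\le(2+4\|X'\|_{op}/\lambda)\,(F(X')-F(X))$ for all $X'$.
\item[(b)] If $X'$ is a solution for the data $(Y',\lambda')$, then $F(X')-F(X)\le2d^2$, with $d$ as in \eqref{eq:ZLip}.
\end{itemize}
\end{proposition}
\begin{proof}
Lemma \ref{lem:Curv} and \eqref{eq:KKT} give $(I-\cT_Z)X=0$, whence $\gamma\|X\|^2\le\|PX\|^2$. For $\Delta:=X'-X$ we get
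\begin{align*}
\ip\Delta{\cL\Delta}&=\|P\Delta\|^2+\ip{X'}{(I-\cT_Z)X'},\\
F(X')-F(X)&=\tfrac12\|P\Delta\|^2+\lambda\left(\|X'\|_*-\ip Z{X'}\right).
\end{align*}
Lemma \ref{lem:Curv} now yields (a), and thus uniqueness. In (b), $X'$ minimizes $F-\ip W\cdot$ with $W:=P(Y'-Y)+(\lambda-\lambda')Z'$. So $\frac12\|P\Delta\|^2\le F(X')-F(X)\le d\|P\Delta\|$, which proves the claim.
\end{proof}

\begin{example}\label{ex:Two}
Suppose that $(1,1),(2,2)\in\Omega$ and $(1,2),(2,1)\notin\Omega$. For $Y=(1+\lambda)(E_{11}+E_{22})$, every matrix $E_{11}+E_{22}+t(E_{12}+E_{21})$ with $|t|\le1$ satisfies \eqref{eq:KKT}. A typical pattern $\Omega$ therefore admits data with many solutions. If $n=p=2$, the same construction works on the open set $Y_{11},Y_{22}>\lambda$.
\end{example}

\subsection*{The random model}
The following is in force for the rest of the paper.

\begin{assumption}\label{ass:Model}
The numbers $q\in(0,\frac12]$, $K\ge0$ and $\lambda_0>0$ are fixed, $2qn\le p\le n$, and $Y=M+G$. The objects $\Omega$, $G$, $M$ are independent, and:
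\begin{itemize}
\item[(i)] $\Omega$ contains each position independently with probability $q$;
\item[(ii)] $G$ has independent $N(0,1/n)$ entries;
\item[(iii)] $\|M\|_{op}\le K$, and $QMR$ has the same law as $M$ for all $Q\in SO(n)$ and $R\in SO(p)$.
\end{itemize}
\end{assumption}

\noindent
Constants $c,C>0$ depend only on $q,K,\lambda_0$ unless indicated otherwise, and we always take $n$ sufficiently large. We write $\bP_Y,\E_Y$ for probability and expectation given $\Omega$.

By conditioning on the orbit of $M$, we may assume that $M=QM_0R$ with $M_0$ deterministic and $Q,R$ independent and Haar distributed. The logarithmic Sobolev inequalities for Gaussian and Haar measure \cite[Chapter 5]{Mec19} then give, for every $L$-Lipschitz function $h$,
\begin{equation}\label{eq:Conc}
\bP(|h(Y)-\E h(Y)|>Lt)\le2e^{-cnt^2},\qquad\mathrm{Var}\,h(Y)\le\frac Cn\E\|\nabla h(Y)\|^2.
\end{equation}
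For the pattern we use Marton's inequality \cite{Mar86}: under a product measure on $\{0,1\}^m$, two sets $A,B$ at Hamming distance at least $r$ satisfy
\begin{equation}\label{eq:Ham}
\bP(A)\,\bP(B)\le e^{-r^2/m}.
\end{equation}

The {\em sign group} consists of the maps $Y\mapsto QYR$ with diagonal $Q\in SO(n)$ and $R\in SO(p)$. It preserves the law of $Y$. A map is {\em equivariant} if it commutes with this group. For fixed $\Omega$, the maps $Y\mapsto PY$ and $Y\mapsto Z$ are examples.

\begin{lemma}\label{lem:Equi}
Let $\cS$ be a Borel set invariant under the sign group, and let $\Phi:\cS\to\R^{n\times p}$ be equivariant and $L$-Lipschitz. Then
\[
\bP(Y\in\cS,\ \|\Phi(Y)\|_{op}>tL)\le e^{-ct^2n}\quad\forall t\ge C.
\]
If $\cS=\R^{n\times p}$, then $\E\Phi(Y)=0$, $\E\Phi(Y)_e^2\le CL^2/n$ and $\E\|\Phi(Y)\|_{op}^2\le CL^2$.
\end{lemma}
\begin{proof}
Extend $\Phi$ by Kirszbraun's theorem and average over the group. This gives an equivariant $L$-Lipschitz extension to $\R^{n\times p}$, which has mean zero by symmetry. Now apply \eqref{eq:Conc} to its entries, and to $u^T\Phi(Y)v$ for $u,v$ in $\frac14$-nets of the unit spheres, which have size at most $9^n$.
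\end{proof}

\noindent
The law of $Y$ is also invariant under swapping two columns and changing the sign of one of them. The next lemma turns this into a statement about all columns at once. It holds equally for rows.

\begin{lemma}[Swapping two columns]\label{lem:Swap}
Let $\cO$ be a set of patterns that is invariant under column permutations. Let $h_1,\dots,h_p:\cO\to\R$ be functions that are permuted along with the columns. Suppose that $|h_j(\Omega)-h_j(\Omega')|\le t$ for all $j$ whenever $\Omega,\Omega'\in\cO$ differ in at most $\vartheta n$ positions, all within two columns. Then
\[
\bP\Big(\Omega\in\cO,\ \max_jh_j(\Omega)-\min_jh_j(\Omega)>t\Big)\le n^2e^{-\vartheta^2n/4}.
\]
\end{lemma}
\begin{proof}
Fix $j\ne l$ and condition on the other columns. The subsets $\{h_j-h_l>t\}$ and $\{h_l-h_j>t\}$ of $\cO$ have equal probability, and their Hamming distance exceeds $\vartheta n$. Apply \eqref{eq:Ham} with $m=2n$ and sum over $j,l$.
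\end{proof}

\subsection*{Free projections}
We use two standard facts, see \cite[Section 3.6]{VDN92}. Let $\fp,\fe$ be free projections of traces $x,y$ in a tracial von Neumann algebra. Then $\fp\wedge\fe$ has trace $\max\{0,x+y-1\}$, and
\begin{equation}\label{eq:Free}
x+y\le1\quad\Longrightarrow\quad\|\fp\fe\|_{op}\le\sqrt{x(1-y)}+\sqrt{y(1-x)}.
\end{equation}

\section{Asymptotic freeness and the number of flat directions}\label{sec:Few}

\noindent
In this section and the next, $\lambda\ge\lambda_0$ is deterministic, and all estimates are uniform in $p$, $M_0$ and $\lambda$. To control the dependence of $Z$ on $\Omega$, we relax its support constraint. For $\mu\in(0,1]$ let $Z_\mu$ be the projection of $PY/\lambda$ onto $\bB_{op}$ in the norm
\[
|W|_\mu^2:=\|PW\|^2+\mu^{-1}\|P^\perp W\|^2.
\]
As functions of $Y$, the matrices $Z_\mu$ and $P^\perp Z_\mu$ are equivariant, with Lipschitz constants $1/\lambda$ and $\sqrt\mu/\lambda$, respectively.

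\begin{lemma}\label{lem:Relax}
For all patterns $\Omega,\Omega'$ the following hold:
\begin{itemize}
\item[(a)] $\E_Y\|Z_\mu(\Omega)-Z(\Omega)\|^2\le C\sqrt\mu\,n$;
\item[(b)] $\E_Y\|Z_\mu(\Omega)-Z_\mu(\Omega')\|^2\le C\mu^{-2}|\Omega\triangle\Omega'|/n$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Set $A:=PY/\lambda$ and $w:=\|P^\perp Z_\mu\|_{op}$. By Lemma \ref{lem:Equi}, $\E_Yw^2\le C\mu$. The matrix $W:=PZ_\mu/(1+w)$ lies in $\cK$, and both $W$ and $Z_\mu$ are within $w\sqrt p$ of $PZ_\mu$. Moreover $\|A-PZ_\mu\|\le|A-Z_\mu|_\mu\le\|A-Z\|\le\|A\|$. Since $Z$ is the projection of $A$ onto $\cK$,
\[
\|W-Z\|^2\le\|A-W\|^2-\|A-Z\|^2\le2w\sqrt p\,\|A\|+w^2p.
\]
Taking expectations proves (a).
\smallskip

\noindent
(b) The matrix $Z_\mu(\Omega)$ maximizes the $1$-strongly concave function $\ip{PY/\lambda}{\cdot}-\frac12|\cdot|_\mu^2$ over $\bB_{op}$. Its distance to $Z_\mu(\Omega')$ is thus at most the norm of the difference of the two gradients at $Z_\mu(\Omega)$. With $J:=\Omega\triangle\Omega'$, this norm is at most $\|P_JY\|/\lambda+\|P_JZ_\mu(\Omega)\|/\mu$. Now use the entrywise bound in Lemma \ref{lem:Equi}.
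\end{proof}

\begin{lemma}\label{lem:Stat}
Suppose that, for all patterns and all $Z,Z'\in\bB_{op}$,
\[
|s(\Omega,Z)-s(\Omega',Z')|\le C\big(\sqrt{|\Omega\triangle\Omega'|/N}+\|Z-Z'\|/\sqrt n\big).
\]
Evaluate $s$ at the dual solution. Then, for each $t>0$, both $s$ and $\E_Ys$ are within $t$ of $\E s$ with probability at least $1-C_te^{-c_tN}$.
\end{lemma}
\begin{proof}
By \eqref{eq:Conc}, $\bP(|s-\E_Ys|>t/4)\le2e^{-ct^2N}$. By Lemma \ref{lem:Relax}, changing $\vartheta N$ positions changes $\E_Ys$ by at most $C(\mu^{1/4}+\sqrt\vartheta/\mu)$. This is below $t/4$ for suitable $\mu$ and $\vartheta$. By \eqref{eq:Ham}, $\E_Ys$ is then within $t/4$ of its median, except with probability $4e^{-\vartheta^2N}$. As $s$ has bounded oscillation, this median is within $t/2$ of $\E s$.
\end{proof}

\noindent
Write $\tau:=N^{-1}\E\,\tr$ and $\Xi:=P-qI$. The operator $\Xi$ is diagonal with independent centered entries $\xi_e$. Although $Z$ depends on $\Omega$, and is even supported on it, a leave-one-out argument shows that $P$ and $\cT_Z$ are asymptotically free.

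\begin{proposition}[Asymptotic freeness]\label{prop:Free}
Let $f_1,\dots,f_k$ be polynomials and set $A_i:=f_i(\cT_Z)-\tau(f_i(\cT_Z))I$. Then $\tau(\Xi A_1\Xi A_2\cdots\Xi A_k)\to0$ as $n\to\infty$.
\end{proposition}
\begin{proof}
By \eqref{eq:TLip} and Lemma \ref{lem:Relax}(a), replacing $Z$ by $Z_\mu$ changes this quantity by $O(\mu^{1/4})$. So we fix $\mu$ and write $Z$ for $Z_\mu$ in this proof. For a random operator $W$ put
\[
[W]:=\Big(N^{-1}\E\sum_{e,f}W_{ef}^4\Big)^{1/4}.
\]
Since $|\tau(\Xi W)|\le[W]$, it suffices to show that $[W]\to0$ for $W=A_1\Xi A_2\cdots\Xi A_k$. We use induction on $k$.
\smallskip

\noindent
\underline{$k=1$}: We may take $f_1(x)=x^m$. For odd $m$, $\cT_Z^mD=HD^TH$ with $H=Z(Z^TZ)^{(m-1)/2}$. For even $m$, $\cT_Z^mD=H'DH''$ with $H'=(ZZ^T)^{m/2}$ and $H''=(Z^TZ)^{m/2}$. Given $\Omega$, the entries of $H$ and the off-diagonal entries of $H',H''$ are Lipschitz in $Y$, and they have mean zero by sign symmetry. By \eqref{eq:Conc}, their maximum modulus tends to zero in probability. Each row of $\cT_Z^m$ has norm at most one. Hence it remains to show that the diagonal entries of $H'$, and those of $H''$, are close in probability to a common deterministic value.

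By \eqref{eq:Conc}, $H''_{jj}$ is close to $h_j(\Omega):=\E_YH''_{jj}$. By Lemma \ref{lem:Relax}(b), changing $r$ positions changes $h_j$ by $O(\sqrt{r/n})$, and changes the average $p^{-1}\E_Y\tr H''$ by $O(\sqrt{r/N})$. Lemma \ref{lem:Swap} shows that all $h_j$ are close to this average, and \eqref{eq:Ham} shows that the average is close to its mean. The same argument applies to $H'$.
\smallskip

\noindent
\underline{$k\ge2$}: Write $W=A_1\Xi B$. Let $g$ be an independent uniformly random position, and set $a:=A_1E_g$ and $b:=B^TE_g$, viewed as vectors in $\R^N$. Expanding one factor $W_{ef}$ gives
\[
[W]^4=\E\,\xi_g\,a^T(W\circ W\circ W)\,b.
\]
A hat will mean that $Z$ is computed from $\Omega\setminus\{g\}$ and that $\xi_g$ is replaced by $0$ in $\Xi$. Hatted objects are independent of $\xi_g$, and all quantities here are bounded. So it suffices to show that hatting changes $a^T(W\circ W\circ W)b$ by a {\em small} amount, meaning one that tends to zero in probability.

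By Lemma \ref{lem:Relax}(b), $\|A_i-\hat A_i\|_{op}$ is small, and hence so is $\|a-\hat a\|$. Telescoping gives, up to terms of small operator norm,
\[
B-\hat B=\sum_{t=2}^{k-1}(A_2\Xi\cdots\Xi A_t)E_g\,v_t^T,\qquad W-\hat W=\sum_{t=1}^{k-1}u_tv_t^T,
\]
with bounded vectors $u_t,v_t$. The entries $(A_2\Xi\cdots\Xi A_t)_{gg}$ are small by the induction hypothesis, so $\|b-\hat b\|$ is small. Finally, the entrywise cubes of $W$ and $\hat W$ differ by $(W-\hat W)\circ V$, where $V:=W\circ W+W\circ\hat W+\hat W\circ\hat W$. The operator norm is submultiplicative under $\circ$, so only the rank one terms need attention. For these,
\[
|a^T((u_tv_t^T)\circ V)b|=|(a\circ u_t)^TV(v_t\circ b)|=O(\|a\|_\infty),
\]
and $\E\|a\|_\infty^4\le[A_1]^4\to0$.
\end{proof}

\noindent
Call $(\theta,\nu)$ a {\em limit pair} if, along some sequence of admissible $(n,p,M_0,\lambda)$ with $n\to\infty$, we have $p/n\to\theta$ and the expected empirical distribution of the $p$ singular values of $Z$ converges weakly to $\nu$. The limit pairs form a compact set. Along such a sequence, Lemma \ref{lem:Stat} (applied to moments) shows that the spectral distribution of $\cT_Z$ converges to
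\[
\omega_{\theta,\nu}:=(1-\theta)\delta_0+\theta\cdot\mathrm{law}(\pm ss'),
\]
where $s,s'\sim\nu$ and the uniform sign are independent. By Proposition \ref{prop:Free} and cyclicity of the trace, the joint $\tau$-moments of $(P,\cT_Z)$ converge to those of a free pair $(\fp,\ft)$. Here $\fp$ is a projection of trace $q$ and $\ft$ has law $\omega_{\theta,\nu}$.

Uniqueness at a solution of rank $r$ forces $r(r+1)/2\le|\Omega|$, cf.\ \cite{Pat98}. We need this dimension count with room to spare, and we need it to include the singular values of $Z$ that are merely close to one.

\begin{lemma}[Strict rank bound]\label{lem:Margin}
Every limit pair satisfies
\[
\omega_{\theta,\nu}(\{1\})=\tfrac12\theta\,\nu(\{1\})^2<q.
\]
\end{lemma}
\begin{proof}
Suppose not, and work along a corresponding sequence. Then $\E\|Z\|^2\ge cn$. As $Z$ is a projection of $Y/\lambda$ onto a convex set, its Jacobian $\Gamma$ with respect to $Y$ exists almost everywhere, is symmetric, and satisfies $0\preceq\Gamma\preceq I/\lambda$. By \eqref{eq:Conc}, $\E_YZ=0$ and Gaussian integration by parts,
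\begin{equation}\label{eq:Stein}
cn\le\E\|Z\|^2\le\frac Cn\E\|\Gamma\|^2\le\frac C{n\lambda}\E\,\tr\Gamma=\frac C\lambda\E\ip ZG.
\end{equation}
Let $G'$ be an independent copy of $G$. For $t\in(0,1]$ set
\[
\Delta:=Z\big(M+e^{-t}G+\sqrt{1-e^{-2t}}\,G'\big)-Z(M+G).
\]
Then $\E\|\Delta\|^2\le Ctn$, while \eqref{eq:Stein} gives $\E\ip\Delta{G'}=\sqrt{1-e^{-2t}}\,\E\ip ZG\ge c\sqrt t\,n$.

For $\gamma\in(0,1)$, let the columns of $U,V$ be the singular vectors of $Z(M+G)$ with singular value above $1-\gamma$. Let $\Pi$ be the orthogonal projection onto $\set{USV^T}{S=S^T}$. Then $\Pi\succeq h(\cT_Z)$ for $h(x):=\max\{0,1-(1-x)/\gamma\}$. In the limit, $h(\ft)\succeq\fe:=1_{\{1\}}(\ft)$. As $\fe$ has trace at least $q$, we have $\fp\wedge(1-\fe)=0$, so $\fp\fe\fp+1-\fp$ has no kernel. Consequently, for every $\varepsilon>0$ there is $b>0$, {\em independent of $\gamma$}, with the following property. For large $n$, the restriction of $P\Pi P$ to $\rge P$ has on average at most $\varepsilon N$ eigenvalues below $b$.

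Let $R$ invert $P\Pi P$ on its spectral subspace for $[b,1]$ and vanish on the orthogonal complement. Put $D:=\Pi RG'$. Then $\E\|P(G'-D)\|^2\le\varepsilon n$. Since $\Delta=P\Delta$, we can fix $\varepsilon$, independently of $t$ and $\gamma$, so that
\[
\E\ip\Delta D\ge c\sqrt t\,n.
\]
Given $(\Omega,M,G)$, the matrix $D$ is centered Gaussian with covariance at most $I/(bn)$. So $\|D\|_{op}\le C/\sqrt b$ except with probability $e^{-n}$. Let $B$ be the symmetric part of $U^T\Delta V$. Because $Z+\Delta\in\bB_{op}$, we have $B\preceq\gamma I$, and thus
\[
\ip\Delta D\le\|D\|_{op}\|B\|_*\le\|D\|_{op}\,(2\gamma p-\tr B).
\]
It follows that $-\E\,\tr B\ge c\sqrt{bt}\,n-2\gamma p-o(n)$. Let $(Q_t)$ be the Ornstein--Uhlenbeck semigroup acting on $G$. Averaging over $G'$ gives $\E\,\tr B=\E\ip{UV^T}{Q_tZ-Z}$. We apply the Cauchy--Schwarz inequality, let $n\to\infty$ and then $\gamma\to0$, and obtain
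\begin{equation}\label{eq:OU}
\liminf_{n\to\infty}n^{-1}\E\|Q_tZ-Z\|^2\ge cbt\quad\forall t\in(0,1].
\end{equation}
On the other hand, $\sum_{j\ge0}2^j(1-e^{-k2^{-j}})^2\le4k$ for all integers $k\ge0$. Expanding $Z$ in Hermite polynomials of $\sqrt n\,G$ therefore gives
\[
\sum_{j\ge0}2^j\,\E\|Q_{2^{-j}}Z-Z\|^2\le\frac4n\E\|\Gamma\|^2\le Cn.
\]
By Fatou's lemma, this contradicts \eqref{eq:OU}.
\end{proof}

\begin{proposition}[Few small eigenvalues]\label{prop:Few}
There are $c_0,\alpha\in(0,1)$, depending only on $q,K,\lambda_0$, such that for every $\varepsilon>0$ the following hold with probability at least $1-C_\varepsilon e^{-c_\varepsilon N}$:
\begin{itemize}
\item[(a)] $\cL$ has at most $\varepsilon N$ eigenvalues below $c_0$;
\item[(b)] $\E_Y\|Z\|^2\le\alpha p$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) The mass of a closed interval is weakly upper semicontinuous. By Lemma \ref{lem:Margin} and compactness, there are thus $\gamma\in(0,1)$ and $q'<q$ with $\omega_{\theta,\nu}([1-\gamma,1])\le q'$ for all limit pairs. Put $\fe:=1_{[1-\gamma,1]}(\ft)$. For two projections, the norm of the sum is at most one plus the norm of the product. Hence \eqref{eq:Free} gives
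\[
\fp+1-\ft\succeq\gamma\big(2-(1-\fp)-\fe\big)\succeq\gamma\left(1-\sqrt{(1-q)(1-q')}-\sqrt{qq'}\right)=:2c_0>0.
\]
Every admissible sequence has a subsequence with a limit pair. So the statistic $s:=N^{-1/2}\|(2c_0I-\cL)_+\|$ satisfies $\E s\to0$ uniformly. It obeys the hypothesis of Lemma \ref{lem:Stat} by \eqref{eq:TLip}, and the number of eigenvalues below $c_0$ is at most $Ns^2/c_0^2$.
\smallskip

\noindent
(b) Since $q\le\theta/2$, Lemma \ref{lem:Margin} gives $\nu(\{1\})<1$. By compactness, $\int x^2\,d\nu(x)$ is bounded away from one over all limit pairs. Apply Lemma \ref{lem:Stat} to $\|Z\|^2/p$.
\end{proof}

\section{Spread directions and a switching argument}\label{sec:Switch}

\begin{definition}[Spread matrices]
A matrix $D$ with $\|D\|=1$ is {\em $\beta$-spread} if at least $\beta N$ of its entries have modulus at least $\beta/\sqrt N$.
\end{definition}

\noindent
We will show that $\cL$ is bounded below on spread matrices. First we check that most unobserved entries have a reasonable chance of being predicted well.

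\begin{lemma}\label{lem:Entries}
Let $k\ge1$. With probability at least $1-Ce^{-cN/k^2}$, every solution $X$ satisfies $|X_e-M_e|\le2k/\sqrt n$ at all but $CN/k$ positions.
\end{lemma}
\begin{proof}
By \eqref{eq:Conc} we may assume that $\|Y\|\le C\sqrt n$. Then $\|PX\|\le C\sqrt n$, and $F(X)\le F(0)$ gives $\|X\|_*\le Cn$. Let $\psi(x):=\min\{1,\sqrt n|x|/k\}$. A random sign matrix has expected operator norm $O(\sqrt n)$. By symmetrization and contraction \cite[Chapters 4 and 6]{LeT91}, the variable
\[
\sup_{\|W\|_*\le Cn}\Big|\sum_e\xi_e\psi(W_e)\Big|
\]
therefore has expectation at most $CN/k$. By the bounded differences inequality, it exceeds this bound by $N/k$ with probability at most $e^{-2N/k^2}$. Since $\sum_{e\in\Omega}\psi(X_e)\le\sqrt{nN}\,\|PX\|/k$, we get $q\sum_e\psi(X_e)\le CN/k$. Finally, at most $K^2N/k^2$ entries of $M$ exceed $k/\sqrt n$ in modulus.
\end{proof}

\begin{proposition}[No spread flat directions]\label{prop:Switch}
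For every $\beta\in(0,1)$ there is $\zeta>0$ such that, with probability at least $1-C_\beta e^{-c_\beta N}$, every $\beta$-spread $D$ satisfies $\ip D{\cL D}>\zeta^2$.
\end{proposition}
\begin{proof}
Fix $k$ so that Lemma \ref{lem:Entries} leaves at most $\beta N/4$ exceptional positions. We use two parameters $a,\zeta\in(0,1)$. The number $a$ is chosen in Step 4, and $\zeta$ is sufficiently small in terms of $a$ and $\beta$. Constants in this proof may depend on $\beta$, but not on $a$ or $\zeta$. Let $\cB$ be the event that:
\begin{itemize}
\item[(i)] $\cL$ has at most $\zeta^2N$ eigenvalues below $c_0$;
\item[(ii)] some solution $X$ has $|X_e-M_e|\le2k/\sqrt n$ at all but $\beta N/4$ positions;
\item[(iii)] some $\beta$-spread $D$ has $\ip D{\cL D}\le\zeta^2$.
\end{itemize}
By Proposition \ref{prop:Few} and Lemma \ref{lem:Entries}, it suffices to prove that $\bP(\cB)\le2e^{-\zeta N}$. The event $\cB$ is determined by $(M,\Omega,PG)$. On it we choose $X$ and $D$ as measurable functions of these variables.
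\smallskip

\noindent
\underline{Step 1: Adding well predicted entries.} Let $\cR:=(aI+\cL)^{-1}$, and let $\cR^{\mathrm{off}}$ be its off-diagonal part. Both have operator norm at most $1/a$. Define
\[
A:=\set{e\notin\Omega}{|D_e|\ge\beta/\sqrt N,\ |X_e-M_e|\le2k/\sqrt n,\ \cR_{ee}\le2/c_0}.
\]
By (i), $\cR\preceq I/c_0+\Pi/a$ for a projection $\Pi$ of rank at most $\zeta^2N$. So $\cR_{ee}>2/c_0$ at no more than $c_0\zeta^2N/a$ positions. Since $\|PD\|\le\zeta$, at most $\zeta^2N/\beta^2$ positions of $\Omega$ have $|D_e|\ge\beta/\sqrt N$. Hence $|A|\ge\beta N/2$.

Among the positions $e\in A$ with $|Y_e-X_e|\le\zeta^{2/3}/\sqrt n$, keep each independently with probability $\zeta^{1/3}$, and call the resulting set $S$. The noise outside $\Omega$ is independent of $(M,\Omega,PG)$. Given these variables, the positions of $A$ thus belong to $S$ independently, with probabilities $\pi_e\in[c\zeta,\zeta]$. Set $\pi_e:=0$ outside $A$, and put $u_e:=D_e/(1+\cR_{ee})$. Since $\cR^{\mathrm{off}}$ has zero diagonal, the conditional expectation of $\|P_S\cR^{\mathrm{off}}P_Su\|^2$ is at most
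\[
\zeta\Big(\|\cR^{\mathrm{off}}(\pi\circ u)\|^2+\sum_{e,f}(\cR^{\mathrm{off}}_{ef})^2\pi_fu_f^2\Big)\le2\zeta^2/a^2.
\]
By the Markov and Chebyshev inequalities, with conditional probability at least $\frac12$,
\begin{equation}\label{eq:Success}
c_1\zeta N\le|S|\le2\zeta N,\qquad\|P_SD\|^2\le10\zeta,\qquad\|P_S\cR^{\mathrm{off}}P_Su\|\le5\zeta/a.
\end{equation}
Call $(\Omega,S)$ {\em successful} if $\cB$ occurs, $S$ is a possible outcome of this construction, and \eqref{eq:Success} holds. Success has probability at least $\bP(\cB)/2$. In the next two steps we fix $M$, $G$ and a pattern $\Omega'$, and count the successful pairs with $\Omega\cup S=\Omega'$.
\smallskip

\noindent
\underline{Step 2: A short list of approximate directions.} For such a pair define
\[
\cL':=\cL+P_S=P_{\Omega'}+I-\cT_Z\AND\hat D:=a(aI+\cL')^{-1}D,
\]
where $Z$ is still the dual solution for $\Omega$. We have $\|\hat D\|\le1$ and $\ip D{\cL'D}\le11\zeta$. Functional calculus gives
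\begin{equation}\label{eq:Dhat}
\|\cL'\hat D\|^2\le\tfrac a4\ip D{\cL'D}\le3a\zeta,\qquad\|P_{\Omega'}\hat D\|^2\le\langle\hat D,\cL'\hat D\rangle\le11\zeta.
\end{equation}
We claim that there is a list of at most $e^{2\zeta N}$ matrices, depending only on $(\Omega',Y)$, which contains some $\tilde D$ with
\begin{equation}\label{eq:List}
\|\tilde D-\hat D\|^2\le Ca\zeta.
\end{equation}

Let $Z':=Z(\Omega',Y,\lambda)$. By \eqref{eq:KKT}, $Z$ is the dual solution for the pattern $\Omega'$ when $Y_e$ is replaced by $X_e$ on $S$. So \eqref{eq:ZLip} gives
\[
\|Z-Z'\|^2\le\lambda^{-2}|S|\,\zeta^{4/3}/n\le C\zeta^{7/3}n.
\]
Thus at most $r:=\lceil C\zeta^{17/15}n\rceil$ singular values of $Z-Z'$ exceed $\zeta^{3/5}$. The matrices in $2\bB_{op}$ of rank at most $r$ have a $\zeta^{3/5}$-net in operator norm of size $(C/\zeta)^{2rn}\le e^{\zeta N}$, obtained from volumetric nets for their two factors. Adding $Z'$ to this net, we find among the results a matrix $\tilde Z$ with $\|\tilde Z-Z\|_{op}\le2\zeta^{3/5}$.

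The operator $\tilde\cL:=P_{\Omega'}+I-\cT_{\tilde Z}$ satisfies $\|\tilde\cL-\cL'\|_{op}\le5\zeta^{3/5}$. By (i) and $\cL'\succeq\cL$, its spectral subspace $H$ for the eigenvalues below $c_0/2$ has dimension at most $\zeta^2N$. By \eqref{eq:Dhat},
\[
\mathrm{dist}(\hat D,H)\le\frac2{c_0}\|\tilde\cL\hat D\|\le\frac2{c_0}\left(\sqrt{3a\zeta}+5\zeta^{3/5}\right)\le C\sqrt{a\zeta}.
\]
For each candidate $\tilde Z$ with $\dim H\le\zeta^2N$, we put in the list a $\zeta$-net of the unit ball of $H$, of size at most $(3/\zeta)^{\zeta^2N}\le e^{\zeta N}$. This proves the claim.
\smallskip

\noindent
\underline{Step 3: Identifying the added entries.} The definition of $\hat D$ gives $\hat D+\cR P_S\hat D=D-\cR\cL D$. Comparing with the definition of $u$, we obtain
\[
(I+P_S\cR P_S)\,P_S(\hat D-u)=-P_S\cR\cL D-P_S\cR^{\mathrm{off}}P_Su.
\]
Here $P_S\cR P_S\succeq0$, and $\|\cR\cL D\|\le\zeta/\sqrt a$ by (iii). So $\|P_S(\hat D-u)\|\le6\zeta/a\le\sqrt{a\zeta}$. Together with \eqref{eq:Dhat} and \eqref{eq:List}, this yields
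\[
\|P_S(\tilde D-u)\|^2\le Ca\zeta\AND\|P_{\Omega'}\tilde D\|^2\le C\zeta.
\]
On $S$ we have $|u_e|\ge2b/\sqrt N$, where $2b:=\beta/(1+2/c_0)$. The set
\[
J:=\set{e\in\Omega'}{|\tilde D_e|\ge b/\sqrt N}
\]
is determined by $\tilde D$ and $\Omega'$, and the two estimates above show that
\[
|S\setminus J|\le C_1a\zeta N\AND|J|\le C_1\zeta N.
\]
We can specify $S$ by giving $\tilde D$, the subset $S\cap J$ of $J$, and the set $S\setminus J$. The number of successful pairs with union $\Omega'$ is therefore at most
\[
e^{2\zeta N}\,2^{C_1\zeta N}\sum_{j\le C_1a\zeta N}\binom Nj\le\exp\big(C\zeta N+C_1a\zeta N\log(1/\zeta)\big).
\]

\noindent
\underline{Step 4: Double counting.} Let $w(\Omega):=q^{|\Omega|}(1-q)^{N-|\Omega|}$. Given $(M,G)$, a successful pair $(\Omega,S)$ occurs with probability at most
\[
w(\Omega)\,\zeta^{|S|/3}\le w(\Omega\cup S)\,(\zeta^{1/3}/q)^{c_1\zeta N}.
\]
Summing over $\Omega'=\Omega\cup S$ and using Step 3, we find
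\[
\tfrac12\bP(\cB)\le\exp\big(C\zeta N-(c_1/3-C_1a)\,\zeta N\log(1/\zeta)\big).
\]
Choose $a\le c_1/(6C_1)$. For small $\zeta$ the right-hand side is then at most $e^{-\zeta N}$.
\end{proof}

\section{Unique and stable solutions in matrix completion}\label{sec:Main}

\subsection{Sparse directions}
In Example \ref{ex:Two} the flat direction is sparse, and the dual solution has columns of unit norm. We show that long rows or columns of $Z$ are the only remaining obstruction. Define
\[
m(\Omega,\lambda):=\max_{i,j}\max\left\{\E_Y(ZZ^T)_{ii},\ \E_Y(Z^TZ)_{jj}\right\}.
\]

\begin{lemma}\label{lem:Sparse}
For every $\alpha_1\in(0,1)$ there is $\beta>0$ with the following property. If $\lambda\ge\lambda_0$ and $m(\Omega,\lambda)\le\alpha_1$, then with $\bP_Y$-probability at least $1-Ce^{-cn}$, every $D$ with $\|D\|=1$ and $\ip D{\cL D}\le\beta$ is $\beta$-spread. Here $c,C$ may also depend on $\alpha_1$.
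\end{lemma}
\begin{proof}
Put $\kappa:=(1-\alpha_1)/2$. By sign symmetry, $\E_YZ^TZ$ is diagonal. So $\E_Y\|Zx\|^2\le\alpha_1$ for every unit vector $x$, and $\|Zx\|$ is $\lambda_0^{-1}$-Lipschitz in $Y$. Call a vector sparse if it has at most $\varepsilon n$ nonzero entries. The sparse unit vectors have a $\kappa/10$-net of size $\exp(C\varepsilon n\log(1/(\varepsilon\kappa)))$. For small $\varepsilon$, \eqref{eq:Conc} thus shows that, with the stated probability,
\[
\|Zx\|^2\le(1-\kappa)\|x\|^2\AND\|Z^Ty\|^2\le(1-\kappa)\|y\|^2
\]
for all sparse $x,y$. Consider the seminorm $|D|^2:=\ip D{(I-\cT_Z)D}$. It satisfies
\[
\|D\|^2-\min\{\|DZ^T\|^2,\|Z^TD\|^2\}\le|D|^2\le2\|D\|^2.
\]
Let $\beta\le\varepsilon^2$, and suppose that $D$ has unit norm, satisfies $|D|^2\le\beta$, and is not $\beta$-spread. Then $\|D-D'\|\le\beta$ for a matrix $D'$ with fewer than $\beta N$ nonzero entries, and $|D'|^2\le6\beta$. At most $\varepsilon n$ rows of $D'$ fail to be sparse. Let $D''$ retain only these rows. The bound on $\|Zx\|$, applied to the other rows, gives $\kappa\|D'-D''\|^2\le|D'|^2\le6\beta$. All columns of $D''$ are sparse, so $\kappa\|D''\|^2\le|D''|^2\le36\beta/\kappa$. Altogether $\|D\|\le10\sqrt\beta/\kappa$, which is impossible for small $\beta$.
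\end{proof}

\begin{lemma}\label{lem:OpNorm}
Let $\gamma>0$. For every $\Omega$ and $\lambda\ge\lambda_0$,
\[
\bP_Y(\cL\succeq\gamma I,\ \|X\|_{op}>C_\gamma)\le C_\gamma e^{-cn}.
\]
\end{lemma}
\begin{proof}
For $k\ge1$ let $\cS_k$ be the set of $Y$ with $\cL\succeq\gamma I$ and $\|X\|_{op}\le k$. It is invariant under the sign group. By Proposition \ref{prop:Det}, the map $Y\mapsto X$ is well defined, equivariant and $C'_\gamma\sqrt k$-Lipschitz on $\cS_k$. Once $k$ exceeds a constant depending on $\gamma$, Lemma \ref{lem:Equi} therefore gives $\bP_Y(\cS_k\setminus\cS_{k/2})\le e^{-cn}$. Moreover, $\cL\succeq\gamma I$ implies $\|X\|\le\gamma^{-1/2}\|Y\|$, which is at most $n$ except with probability $2e^{-cn}$. Sum over the $O(\log n)$ dyadic values of $k$ in between.
\end{proof}

\subsection{The main theorem}
Proposition \ref{prop:Few}(b) controls the rows and columns of $Z$ on average, whereas Lemma \ref{lem:Sparse} needs all of them. We close this gap by lowering $\lambda$ in small steps.

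\begin{theorem}[Uniqueness and dimension-free stability]\label{th:Main}
Let Assumption \ref{ass:Model} hold. There are $c,C>0$, depending only on $q,K,\lambda_0$, such that with probability at least $1-Ce^{-cn}$ the following hold on the set
\[
\cU:=\set{(Y',\lambda)}{\|P_\Omega(Y'-Y)\|\le c,\ \lambda\ge\lambda_0}.
\]
\begin{itemize}
\item[(a)] For all data $(Y',\lambda)\in\cU$, problem \eqref{eq:MC} has a unique solution $X=X(Y',\lambda)$. Moreover $\|X\|_{op}\le C$, and the associated operator satisfies $\cL\succeq cI$.
\item[(b)] For all data in $\cU$, the associated objective satisfies
\[
F(X+\Delta)-F(X)\ge\frac{c\,\|\Delta\|^2}{1+\|\Delta\|_{op}}\quad\forall\Delta\in\R^{n\times p}.
\]
\item[(c)] For all $(Y',\lambda'),(Y'',\lambda'')\in\cU$,
\[
\|X(Y',\lambda')-X(Y'',\lambda'')\|\le C\left(\|P_\Omega(Y'-Y'')\|+\sqrt p\,|\lambda'-\lambda''|\right).
\]
\end{itemize}
\end{theorem}
\begin{proof}
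Take $\alpha$ from Proposition \ref{prop:Few}, and set $t:=(1-\alpha)/4$ and $\alpha_1:=\alpha+2t$. Take $\beta$ from Lemma \ref{lem:Sparse}, then $\zeta$ from Proposition \ref{prop:Switch}, and put $\gamma:=\min\{\beta,\zeta^2,\frac12\}$.

Let $\cG_\lambda$ be the set of patterns for which $\E_Y\|Z\|^2\le\alpha p$ and the conclusion of Proposition \ref{prop:Switch} has $\bP_Y$-probability at least $1-e^{-n}$. By these two propositions and Markov's inequality, $\bP(\Omega\notin\cG_\lambda)\le Ce^{-cN}$. The set
\[
\cO_\lambda:=\set{\Omega\in\cG_\lambda}{m(\Omega,\lambda)\le\alpha_1}
\]
is invariant under row and column permutations. By Lemmas \ref{lem:Sparse} and \ref{lem:OpNorm},
\begin{equation}\label{eq:Good}
\bP_Y(\cL\succeq\gamma I,\ \|X\|_{op}\le C)\ge1-Ce^{-cn}\quad\forall\Omega\in\cO_\lambda.
\end{equation}

\noindent
\underline{Step 1: The bound on $m$ improves itself.} Let $\Omega,\Omega'\in\cO_\lambda$ differ on a set $J$ of at most $\vartheta n$ positions, all within two columns. Let $(X,Z)$ and $(X',Z')$ be their solutions for the same $Y$. By monotonicity of the subdifferential,
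\[
\lambda\|Z-Z'\|^2\le\ip{(X+\lambda Z)-(X'+\lambda Z')}{Z-Z'}.
\]
The first factor vanishes on $\Omega\cap\Omega'$, and the second outside $\Omega\cup\Omega'$, so only $J$ contributes. If the event in \eqref{eq:Good} holds for both patterns, the first factor has norm at most $C\lambda$ on any two columns. In that case $\|Z-Z'\|^2\le C(\|P_JZ\|+\|P_JZ'\|)$, and the right-hand side has expectation at most $C\sqrt\vartheta$ by Lemma \ref{lem:Equi}. The functions $h_j(\Omega):=\E_Y(Z^TZ)_{jj}$ therefore satisfy
\[
|h_j(\Omega)-h_j(\Omega')|\le C\vartheta^{1/4}+Ce^{-cn}\le t
\]
for a small constant $\vartheta$. On $\cG_\lambda$ the average of the $h_j$ is at most $\alpha$. The same statements hold for rows. Lemma \ref{lem:Swap} now gives
\begin{equation}\label{eq:Improve}
\bP(\Omega\in\cO_\lambda,\ m(\Omega,\lambda)>\alpha+t)\le Ce^{-cn}.
\end{equation}

\noindent
\underline{Step 2: Continuation in $\lambda$.} We always have $\|Z\|_{op}\le\|PY\|_{op}/\lambda$, since $Z=PY/\lambda$ when the right-hand side is at most one. By Lemma \ref{lem:Equi}, there is thus a constant $\Lambda>\lambda_0$ such that $m(\Omega,\Lambda)\le\alpha$ for all $\Omega$, and such that $\|PY\|_{op}\le\Lambda/2$ with probability at least $1-e^{-cn}$.

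Choose a grid of $O(n)$ points from $\Lambda$ down to $\lambda_0$, with mesh at most $1/n$. By \eqref{eq:ZLip}, $m$ changes by at most $C/\sqrt n\le t$ between neighboring points. With probability at least $1-Ce^{-cn}$, at every grid point we have $\Omega\in\cG_\lambda$ and the event in \eqref{eq:Improve} fails. Induction from $\Lambda$ then shows that $\Omega\in\cO_\lambda$ at every grid point. By \eqref{eq:Good} and a union bound, with probability at least $1-Ce^{-cn}$,
\begin{equation}\label{eq:Grid}
\cL\succeq\gamma I\AND\|X\|_{op}\le C
\end{equation}
for the data $(Y,\lambda)$ at all grid points. On the event $\|PY\|_{op}\le\Lambda/2$ the same is true for all $\lambda\ge\Lambda$, because there $X=0$ and $\|Z\|_{op}\le\frac12$.
\smallskip

\noindent
\underline{Step 3: Conclusion.} Every point of $\cU$ is at distance $d\le c+n^{-1/2}$, in the sense of \eqref{eq:ZLip}, from data satisfying \eqref{eq:Grid}. For small $c$, \eqref{eq:ZLip} and \eqref{eq:TLip} give $\cL\succeq\frac\gamma2I$ at this point. By Proposition \ref{prop:Det}, its solution $X'$ is unique and satisfies $\|X'-X\|^2\le C(1+\|X'-X\|)$. Hence $\|X'\|_{op}\le C$, which proves (a). Statements (b) and (c) follow from (a) and Proposition \ref{prop:Det}.
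\end{proof}

\noindent
The theorem does cover solutions of proportional rank. Indeed, $\|PX\|\ge\|PY\|-\lambda\sqrt p$, and $\|PY\|^2\ge(q-o(1))p$ with high probability. For fixed $\lambda<\sqrt q$, the bound $\|X\|_{op}\le C$ thus forces the rank of $X$ to be of order $n$.

\subsection{Further consequences}
The result carries over to the noise-constrained formulation of \cite{CaP10}.

\begin{corollary}
On the event of Theorem \ref{th:Main}, for every $\rho\ge\lambda_0\sqrt p$ the problem
\[
\min_{X\in\R^{n\times p}}\|X\|_*\quad\text{s.t.}\quad\|P_\Omega(X-Y)\|\le\rho
\]
has a unique solution.
\end{corollary}
\begin{proof}
If $\rho\ge\|PY\|$, the solution is $0$. Otherwise Slater's condition provides a Lagrange multiplier, which is positive because $0$ is infeasible. All solutions then solve \eqref{eq:MC} for one $\lambda>0$, and $\rho=\lambda\|Z\|\le\lambda\sqrt p$. Hence $\lambda\ge\lambda_0$.
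\end{proof}

\noindent
The Soft-Impute algorithm \cite{MHT10} is the proximal gradient iteration
\[
X_0:=0,\qquad X_{k+1}:=\mathrm{prox}_{\lambda\|\cdot\|_*}(PY+P^\perp X_k).
\]

\begin{corollary}[Complexity of Soft-Impute]\label{cor:SI}
Fix $\lambda\ge\lambda_0$. With probability at least $1-Ce^{-cn}$, we have $\|X_k-X(Y,\lambda)\|\le\varepsilon$ for all $\varepsilon\in(0,1)$ and all $k\ge C(\log^2n+\log(1/\varepsilon))$.
\end{corollary}
\begin{proof}
The proximal map is nonexpansive, so
\[
\|X_{k+1}(Y)-X_{k+1}(Y')\|^2\le\|Y-Y'\|^2+\|X_k(Y)-X_k(Y')\|^2.
\]
Thus $Y\mapsto X_k$ is $\sqrt k$-Lipschitz, and it is equivariant. By Lemma \ref{lem:Equi} we may assume that $\|X_k\|_{op}\le C\sqrt k$ for all $k\le n$. Put $\Delta_k:=X_k-X$. The standard proximal gradient estimate \cite[Lemma 2.3]{BeT09} and Theorem \ref{th:Main}(b) give
\[
\|\Delta_k\|^2-\|\Delta_{k+1}\|^2\ge2(F(X_{k+1})-F(X))\ge\frac{2c\,\|\Delta_{k+1}\|^2}{1+\|\Delta_{k+1}\|_{op}}.
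\]
Hence $\|\Delta_k\|\le C\sqrt n\,e^{-c\sqrt k}$ for $k\le n$, which is at most one after $C\log^2n$ steps. From then on $\|\Delta_k\|_{op}\le1$, and the same inequality contracts the error by a constant factor at each step.
\end{proof}

\section{Final remarks}\label{sec:Final}

\noindent
We have shown that, for randomly sampled noisy data, the uniqueness criterion of \cite{HoP22} is met at every fixed level of regularization, and that the solution map is Lipschitz with a dimension-free constant. The linear relation $ZD^TZ=D$ behind simultaneous polarization makes the question accessible, because it involves only the dual solution, which is always stable.

Several cases are not covered. The constants come from a compactness argument and are not explicit, so neither $q$ nor $\lambda_0$ may tend to zero at a prescribed rate. In particular, we do not treat exact interpolation of the noisy data, where the dual solution is not known to be Lipschitz. The condition $q\le p/(2n)$ keeps $p/n$ away from zero and is otherwise used only in Proposition \ref{prop:Few}(b), to prevent $Z$ from being nearly an isometry. Without it, sparse directions need another argument. Finally, we use the invariance and the bounded operator norm of the signal to center $Z$ and to make it concentrate. We expect Theorem \ref{th:Main} to persist for deterministic incoherent signals.

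\begin{thebibliography}{CHNS 24}

\bibitem[ANW 12]{ANW12} A. Agarwal, S. Negahban, and M.J. Wainwright: {\em Fast global convergence of gradient methods for high-dimensional statistical recovery.} Ann. Statist. 40, 2012.

\bibitem[AHO 97]{AHO97} F. Alizadeh, J.-P.A. Haeberly, and M.L. Overton: {\em Complementarity and nondegeneracy in semidefinite programming.} Math. Program. 77, 1997.

\bibitem[BeT 09]{BeT09} A. Beck and M. Teboulle: {\em A fast iterative shrinkage-thresholding algorithm for linear inverse problems.} SIAM J. Imaging Sci. 2, 2009.

\bibitem[CaP 10]{CaP10} E.J. Cand\`es and Y. Plan: {\em Matrix completion with noise.} Proc. IEEE 98, 2010.

\bibitem[CaR 09]{CaR09} E.J. Cand\`es and B. Recht: {\em Exact matrix completion via convex optimization.} Found. Comput. Math. 9, 2009.

\bibitem[CCF 20]{CCF20} Y. Chen, Y. Chi, J. Fan, C. Ma, and Y. Yan: {\em Noisy matrix completion: understanding statistical guarantees for convex relaxation via nonconvex optimization.} SIAM J. Optim. 30, 2020.

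\bibitem[CHNS 24]{CHNS24} Y. Cui, T. Hoheisel, T.T.A. Nghia, and D. Sun: {\em Lipschitz stability of least-squares problems regularized by functions with $C^2$-cone reducible conjugates.} arXiv:2409.13118.

\bibitem[FNP 23]{FNP23} J. Fadili, T.T.A. Nghia, and D.N. Phan: {\em Geometric characterizations for strong minima with applications to nuclear norm minimization problems.} arXiv:2308.09224.

\bibitem[FNP 24]{FNP24} J. Fadili, T.T.A. Nghia, and D.N. Phan: {\em Solution uniqueness of convex optimization problems via the radial cone.} arXiv:2401.10346.

\bibitem[Har 26]{Har26} E. Hariri: {\em Optimal matrix completion.} arXiv:2611.40571.

\bibitem[HoP 22]{HoP22} T. Hoheisel and E. Paquette: {\em Flatness of the nuclear norm sphere, simultaneous polarization, and uniqueness in nuclear norm minimization.} arXiv:2205.08442.

\bibitem[LeT 91]{LeT91} M. Ledoux and M. Talagrand: {\em Probability in Banach Spaces.} Springer, 1991.

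\bibitem[Mar 86]{Mar86} K. Marton: {\em A simple proof of the blowing-up lemma.} IEEE Trans. Inform. Theory 32, 1986.

\bibitem[MHT 10]{MHT10} R. Mazumder, T. Hastie, and R. Tibshirani: {\em Spectral regularization algorithms for learning large incomplete matrices.} J. Mach. Learn. Res. 11, 2010.

\bibitem[McK 81]{McK81} B.D. McKay: {\em Subgraphs of random graphs with specified degrees.} Congr. Numer. 33, 1981.

\bibitem[McR 24]{McR24} A.D. McRae: {\em Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms.} arXiv:2404.12828.

\bibitem[Mec 19]{Mec19} E.S. Meckes: {\em The Random Matrix Theory of the Classical Compact Groups.} Cambridge University Press, 2019.

\bibitem[Ngh 25]{Ngh25} T.T.A. Nghia: {\em Geometric characterizations of Lipschitz stability for convex optimization problems.} SIAM J. Optim. 35, 2025.

\bibitem[Pat 98]{Pat98} G. Pataki: {\em On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues.} Math. Oper. Res. 23, 1998.

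\bibitem[RuV 08]{RuV08} M. Rudelson and R. Vershynin: {\em The Littlewood--Offord problem and invertibility of random matrices.} Adv. Math. 218, 2008.

\bibitem[SDP 27]{SDP27} {\em Optimal rank and stability of random semidefinite programs.} Preprint, arXiv:2612.48601.

\bibitem[Tib 13]{Tib13} R.J. Tibshirani: {\em The lasso problem and uniqueness.} Electron. J. Stat. 7, 2013.

\bibitem[VDN 92]{VDN92} D.V. Voiculescu, K.J. Dykema, and A. Nica: {\em Free Random Variables.} American Mathematical Society, 1992.

\bibitem[YCT 26]{YCT26} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou: {\em Achieving order-optimal matrix completion via nuclear norm minimization.} arXiv:2612.05894.

\bibitem[ZhS 17]{ZhS17} Z. Zhou and A.M.-C. So: {\em A unified approach to error bounds for structured convex optimization problems.} Math. Program. 165, 2017.

\end{thebibliography}

\end{document}
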